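\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtagform{brackets}{[}{]}
\usetagform{brackets}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Env}{\mathcal{E}}

\title{\bf Bounds on counterfactual heritability:\\ a least-squares proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual heritability measures how much a trait would change if an
individual's genotype were redrawn and everything else held fixed. It cannot
be recovered from observed data, but Lei, Shi, Cao and Zhao showed that it lies
between identifiable bounds. We give a short, self-contained proof of their
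theorem. Once individuals are ranked by their average potential outcome, three
of the four bounds become a single chain of least-squares errors, and the
fourth turns out to be redundant. The same ranking shows that the sharp lower
bound is attained exactly when the potential outcomes are comonotonic. The
proof uses neither Hoeffding's covariance identity nor the
Fr\'echet--Hoeffding bounds, and it treats discrete and continuous genotypes
and traits together.
\end{abstract}

\section{Introduction}

Heritability is meant to express how much of the variation in a trait is caused
by genes. \citet{lei2026} made this causal reading precise by comparing an
individual with a hypothetical sibling who has a freshly drawn genotype and an
identical environment. Their \emph{counterfactual heritability} is a relative
of Sobol's total sensitivity index \citep{jansen1999,gao2024}. It depends on
the joint distribution of potential outcomes that are never seen together, so
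data can in general only confine it to an interval. The main theorem of
\citet[Theorem 2.1]{lei2026} supplies two lower and two upper bounds, and
states when the better lower bound is attained.

The existing proof studies the potential outcomes two at a time. It obtains two
of the bounds from Hoeffding's covariance identity and the
Fr\'echet--Hoeffding bounds \citep{hoeffding1940,frechet1951}, and the other
inequalities from three separate conditional moment calculations. Later bounds
for a binary treatment also start from the Fr\'echet--Hoeffding bounds
\citep{kawakami2026}. Working with pairs has a further cost: the condition for
equality concerns all potential outcomes at once, so conclusions about pairs
must afterwards be assembled into one about the whole family.

In this article, we work with a single summary of the potential outcomes, their
average over genotypes. Counterfactual heritability is the normalized squared
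error of predicting the trait by this average. Rearranging the trait into the
same order as the average can only reduce the error, and refitting the
predictor reduces it again, exactly to the sharp lower bound. If refitting
gains nothing, the trait was already in order. Coupling variables to their sum
is an idea of \citet{knott1994} and \citet{ruschendorf2002}, and the
rearrange-and-refit step appears in \citet{alvarez2016}. Our contribution is to
turn it into an elementary proof of the whole theorem.

\section{Counterfactual Heritability}

\subsection{Definitions and assumptions}

Write $G \in \mathcal{G} \subseteq \mathbb{R}^d$ for the genotype, $X$ for the
background factors, and $Y(\cdot) = \{Y(g) : g \in \mathcal{G}\}$ for the
schedule of real-valued potential outcomes. The observed trait is $Y = Y(G)$,
with variance $\sigma^2 \in (0,\infty)$. Let $\mu_x$ be the distribution of $G$
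given $X = x$, and let $G'$ be a second genotype. We keep the assumption of
\citet{lei2026} and its label:
\begin{equation}
  \text{given $X$, the variables $G$, $G'$, $Y(\cdot)$ are independent and
  $G' \sim \mu_X$.} \tag{C2} \label{C2}
\end{equation}
If $\mathcal{G}$ is uncountable, we adopt the usual convention that $Y(g)$ is
jointly measurable in $g$ and the schedule. Counterfactual heritability is
\[
  \xi = \frac{\Var(Y(G) - Y(G'))}{2\sigma^2}.
\]

For a distribution function $F$ and $0<u<1$, put
$F^{-1}(u) = \inf\{y : F(y) \ge u\}$. Let $F_{g,x}$ be the distribution
function of $Y$ given $G = g$ and $X = x$. The potential outcomes are
\emph{comonotonic given $X$} if there is a uniform variable $W$ on $(0,1)$,
independent of $X$ and possibly defined on an enlarged probability space, such
that almost surely
\begin{equation} \label{eq:comonotone}
  Y(g) = F_{g,X}^{-1}(W) \quad \text{for $\mu_X$-almost every $g$.}
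\end{equation}
This is the common-quantile formulation used in the appendix of
\citet{lei2026}. For countable $\mathcal{G}$ it covers every genotype that has
positive probability given $X$. The other genotypes have to be left out,
because their potential outcomes affect neither $\xi$ nor the observed data.

\subsection{Identifiable bounds}

Let $U$ be any uniform variable on $(0,1)$ that is independent of $(X,G,G')$.
The four bounds, each determined by the distribution of $(X,G,Y)$, are
\begin{align*}
  \xi_l' &= \frac{\E[\Var\{\E(Y \mid G,X) \mid X\}]}{\sigma^2}, &
  \xi_l  &= \frac{\E[\{F_{G,X}^{-1}(U) - F_{G',X}^{-1}(U)\}^2]}{2\sigma^2}, \\
  \xi_u' &= \frac{\E\{\Var(Y \mid X)\}}{\sigma^2}, &
  \xi_u  &= \frac{\E[\{F_{G,X}^{-1}(U) - F_{G',X}^{-1}(1-U)\}^2]}{2\sigma^2}.
\end{align*}
By the law of total variance, one may also write
$\xi_u' = 1 - \Var\{\E(Y \mid X)\}/\sigma^2$ and
$\xi_l' = \xi_u' - \E\{\Var(Y \mid G,X)\}/\sigma^2$.

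The following is Theorem 2.1 of \citet{lei2026} with one addition. Their
conclusion ends with $\xi \le \min\{\xi_u,\xi_u'\}$, and we show that this
minimum is always $\xi_u'$. Proofs are given in Appendix \ref{sec:proofs}.

\begin{theorem} \label{thm:main}
  Suppose \eqref{C2} holds. Then
  \[
    \xi_l' \le \xi_l \le \xi \le \xi_u' \le \xi_u .
  \]
  Comonotonicity of the potential outcomes given $X$ is necessary and
  sufficient for $\xi_l = \xi$. If $F_{G,X}^{-1}(u) - F_{G',X}^{-1}(u)$ is
  constant in $u$, then $\xi_l' = \xi_l$.
\end{theorem}

In particular $\xi_l$ is sharp: the comonotonic schedule
$g \mapsto F_{g,X}^{-1}(U)$ satisfies \eqref{C2} and reproduces the observed
distribution.

The proof exploits the freedom to choose $U$. Let
$M = \int Y(g)\,\mu_X(dg)$ be an individual's average potential outcome, and
take $U$ to be the rank of $M$ among individuals with the same $X$. Let
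$Y^* = F_{G,X}^{-1}(U)$ be the trait rearranged according to this rank, and let
$M^*$ be its average over genotypes. With $\|Z\|^2 = \E(Z^2)$, the heart of the
argument is
\[
  \sigma^2 \xi = \|Y - M\|^2
  \overset{\text{rearrange}}{\ge} \|Y^* - M\|^2
  \overset{\text{refit}}{\ge} \|Y^* - M^*\|^2 = \sigma^2 \xi_l .
\]

\begin{example}
  Take $X$ empty, $G \sim \mathrm{Bern}(1/2)$ and
  $Y(g) = \beta g E_2 + E_1$, where $E_1,E_2$ are independent normal variables
  with mean $0$ and variance $1/4$. Then $M = E_1 + \beta E_2/2$. With
  $Z = M/\|M\|$ we have $Y^* = \tfrac12 \sqrt{1+\beta^2 G}\, Z$, so
  \[
    Y - M = (G - \tfrac12)\beta E_2, \qquad
    Y^* - M^* = \tfrac12 (G - \tfrac12)\big(\sqrt{1+\beta^2} - 1\big) Z .
  \]
  Dividing the squared norms by $\sigma^2 = (2+\beta^2)/8$ gives
  $\xi = \beta^2/(4+2\beta^2)$ and
  $\xi_l = (\sqrt{1+\beta^2}-1)^2/(4+2\beta^2)$, in agreement with
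  \citet[Table 1]{lei2026}.
\end{example}

\section{Connection with earlier arguments}

\subsection{Comparison with the original proof}

Two of our steps recast calculations of \citet{lei2026} as projections. They
too obtain $\xi_l' \le \xi_l$ from Jensen's inequality, and $\xi \le \xi_u'$ by
conditioning on the schedule, which is where $M$ enters their proof. The rest
differs in three ways.

First, the covariance identity and the two copula bounds are replaced by one
pointwise inequality, \eqref{eq:pointwise} below. No joint distribution
function appears. The only device we add is breaking ties in $M$ at random.

Second, the extremality of the countermonotonic coupling is not needed, because
$\xi \le \xi_u$ follows from $\xi \le \xi_u'$.

Third, the equality case comes from the same construction. The original proof
verifies that comonotonicity is sufficient for $\xi_l = \xi$ and does not write
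out the converse. To obtain the converse by that route, one would settle the
case of equality in Hoeffding's integral for almost every pair of genotypes and
then build one uniform variable that serves all pairs. Here that variable is
the rank of $M$, which is available from the start.

\subsection{Comparison with optimal coupling arguments}

The individual ingredients are classical. Writing half a mean squared
difference as a prediction error is the formula of \citet{jansen1999}, which
\citet{gao2024} connected to heritability. The randomized rank is the
distributional transform \citep{ruschendorf2009}. Lemma \ref{lem:rank} is a
form of the Hardy--Littlewood rearrangement inequality
\citep[Chapter X]{hardy1952}. We prove it by the convex potential method of
\citet{knott1984} and \citet{ruschendorf1990}, with a potential that is
explicit on the real line.

Rearranging and refitting is one step of the iteration for Wasserstein
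barycenters in \citet[Proposition 3.3 and Remark 3.4]{alvarez2016}, where
optimal couplings are supplied by transport theory. Given $X$, the
distribution of $M^*$ is the barycenter of the distributions $F_{g,X}$
\citep{agueh2011}, which also underlies fair regression \citep{chzhen2020}.
For finitely many genotypes, the equality case corresponds to the fact that a
sum with given marginals has maximal variance only if its terms are comonotonic
\citep{cheung2013}. Our proof does not assume any of these results.

\subsection{Two versions of the countermonotonic bound}

The formula for $\xi_u$ above is the one displayed by \citet{lei2026}. It
assigns opposite ranks to the two siblings even when $G = G'$, although their
traits then coincide. Discarding this event gives
\[
  \tilde\xi_u = \frac{\E[1_{\{G \ne G'\}}
  \{F_{G,X}^{-1}(U) - F_{G',X}^{-1}(1-U)\}^2]}{2\sigma^2}.
\]
Their sharpness statement for binary genotypes and their numerical example fit
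this smaller quantity. In that example, with three equally likely genotypes and
standard normal outcomes, $\xi_u = 2$ while $\tilde\xi_u$ is the reported
$4/3$. Unlike $\xi_u$, the quantity $\tilde\xi_u$ can be smaller than $\xi_u'$.
The same lemma covers it, so their bound holds under either reading.

\begin{proposition} \label{prop:offdiag}
  If \eqref{C2} holds, then $\xi \le \tilde\xi_u$.
\end{proposition}

\section{Discussion}

The proof gives the bounds a common interpretation. Counterfactual heritability
is the share of variance left unexplained by the best predictor that knows $X$
and the entire schedule but not the genotype. Knowing only $X$ gives $\xi_u'$,
and the most predictable schedule compatible with the data gives $\xi_l$. A
sharp upper bound would require the least predictable schedule. That problem is
left open for general genotypes by \citet{lei2026}, and we do not address it.

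\appendix
\section{Proofs} \label{sec:proofs}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of the main theorem}

\begin{lemma} \label{lem:rank}
  Let $A$ be square integrable with distribution function $F$, and let $U$ be
  uniform on $(0,1)$, with any dependence between them. Put $A^* = F^{-1}(U)$.
  For every nondecreasing, square integrable function $r$ on $(0,1)$,
  \[
    \E\{(A^* - A)\, r(U)\} \ge 0 .
  \]
  If equality holds for $r(u) = u$, then $A = A^*$ almost surely.
\end{lemma}

\begin{proof}
  By truncation and dominated convergence, we may take $r$ to be bounded and
  nondecreasing on $[0,1]$. Put $\phi(a) = \int_0^a r(F(t))\,dt$. Since
  $F(t) < U$ for $t < A^*$ and $F(t) \ge U$ for $t \ge A^*$,
  \begin{equation} \label{eq:pointwise}
    (A^* - A)\, r(U) \ge \int_A^{A^*} r(F(t))\,dt = \phi(A^*) - \phi(A),
  \end{equation}
  whichever of $A$ and $A^*$ is larger. The right side has mean zero, because
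  $\phi$ is Lipschitz and $A^*$ is distributed as $A$. For $r(u) = u$,
  \eqref{eq:pointwise} is strict when $A < A^*$. Equality therefore forces
  $A \ge A^*$ almost surely, and then $A = A^*$ because their means agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  \emph{The rank.} Let $M = \E(Y \mid X, Y(\cdot))$, with distribution function
  $H_x$ given $X = x$. Take a uniform variable $T$ independent of everything so
  far, and set
  \[
    U = (1-T)\, H_X(M-) + T\, H_X(M).
  \]
  Then $U$ is uniform given $X$, and $M = H_X^{-1}(U)$ almost surely. Indeed, a
  uniform variable $V$, given $H_x^{-1}(V) = m$, is uniform on the possibly
  degenerate interval $[H_x(m-),H_x(m)]$, so $(M,U)$ given $X = x$ is
  distributed as $(H_x^{-1}(V),V)$.

  Write $\Env = (X,Y(\cdot),T)$. By \eqref{C2}, given $\Env$ the genotypes $G$
  and $G'$ are independent draws from $\mu_X$. As $U$ is a function of $\Env$
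  and is independent of $X$, it is independent of $(X,G,G')$, and we may use it
  in the definitions of $\xi_l$ and $\xi_u$. Put
  \[
    Y^* = F_{G,X}^{-1}(U), \qquad M^* = \E(Y^* \mid \Env).
  \]
  Note that $M = \E(Y \mid \Env)$ and that $(X,G,Y^*)$ is distributed as
  $(X,G,Y)$.

  \medskip\noindent
  \emph{The inequalities.} The difference of two independent copies of a
  variable has mean zero and twice its variance. Applying this given $\Env$
  yields $\sigma^2\xi = \|Y - M\|^2$ and $\sigma^2\xi_l = \|Y^* - M^*\|^2$. Now
  \begin{align}
    \sigma^2 \xi_l' = \|\E(Y \mid G,X) - \E(Y \mid X)\|^2
      &\le \|Y^* - M^*\|^2 = \sigma^2\xi_l \label{eq:a} \\
      &\le \|Y^* - M\|^2 \label{eq:b} \\
      &\le \|Y - M\|^2 = \sigma^2\xi \label{eq:c} \\
      &\le \|Y - \E(Y \mid X)\|^2 = \sigma^2\xi_u' . \label{eq:d}
  \end{align}
  Step \eqref{eq:a} is Jensen's inequality: $M^*$ is independent of $G$ given
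  $X$, so $\E(Y^* - M^* \mid G,X) = \E(Y \mid G,X) - \E(Y \mid X)$. Steps
  \eqref{eq:b} and \eqref{eq:d} hold because $M^*$ and $M$ are the
  least-squares predictors of $Y^*$ and $Y$ among functions of $\Env$. The two
  sides of \eqref{eq:c} differ by $2\E\{(Y^* - Y)M\}$, which is nonnegative by
  Lemma \ref{lem:rank} applied given $(G,X)$ with $A = Y$ and $r = H_X^{-1}$.

  For $\xi_u$, let $q_x(u) = \int F_{g,x}^{-1}(u)\,\mu_x(dg)$, so that
  $M^* = q_X(U)$ and $\int_0^1 q_X(u)\,du = \E(Y \mid X)$. Expanding the square
  in $\xi_u$ and conditioning on $\Env$ gives
  \[
    \sigma^2\xi_u = \E(Y^2) - \E\{q_X(U)\, q_X(1-U)\}
    \ge \E(Y^2) - \E[\{\E(Y \mid X)\}^2] = \sigma^2\xi_u' .
  \]
  The inequality is Chebyshev's: $q_x$ is nondecreasing, and we integrate
  $\{q_x(u) - q_x(v)\}\{q_x(1-u) - q_x(1-v)\} \le 0$ over $u,v \in (0,1)$.

  \medskip\noindent
  \emph{The equalities.} If $\xi_l = \xi$, then \eqref{eq:b} is an equality, so
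  $M = M^*$ by uniqueness of the least-squares predictor. Conditioning on
  $\Env$,
  \[
    \E\{(Y^* - Y)U\} = \E\{(M^* - M)U\} = 0 .
  \]
  By Lemma \ref{lem:rank}, $\E\{(Y^* - Y)U \mid G,X\}$ is nonnegative, hence
  zero, and so $Y(G) = F_{G,X}^{-1}(U)$ almost surely. Since $G \sim \mu_X$
  given $\Env$, this is \eqref{eq:comonotone} with $W = U$. Conversely,
  substituting \eqref{eq:comonotone} into
  $2\sigma^2\xi = \E \iint \{Y(g) - Y(g')\}^2 \mu_X(dg)\,\mu_X(dg')$ gives
  $\xi = \xi_l$.

  Finally, if the quantile difference is constant in $u$, then
  \[
    Y^* - M^* = \int \{F_{G,X}^{-1}(U) - F_{g,X}^{-1}(U)\}\,\mu_X(dg)
  \]
  is a function of $(G,X)$, so \eqref{eq:a} is an equality.
\end{proof}

\subsection{Proof for the variant of the upper bound}

\begin{proof}[Proof of Proposition \ref{prop:offdiag}]
  Condition on $(X,G,G')$, so that $Y(G)$ and $Y(G')$ have distribution
  functions $F_{G,X}$ and $F_{G',X}$. Construct the randomized rank of $Y(G')$
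  as above and call it $1-V$. Then $V$ is uniform and
  $Y(G') = F_{G',X}^{-1}(1-V)$. Lemma \ref{lem:rank}, with $A = Y(G)$, the
  uniform variable $V$ and $r(v) = -F_{G',X}^{-1}(1-v)$, shows that replacing
  $Y(G)$ by $F_{G,X}^{-1}(V)$ cannot increase its expected product with
  $Y(G')$. The second moments are unchanged, so
  \[
    \E[\{Y(G) - Y(G')\}^2 \mid X,G,G']
    \le \int_0^1 \{F_{G,X}^{-1}(v) - F_{G',X}^{-1}(1-v)\}^2\,dv .
  \]
  The left side vanishes when $G = G'$. Multiply by $1_{\{G \ne G'\}}$ and take
  expectations.
\end{proof}

\end{document}
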